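# Critical Regularization Parameters in Weighted One-Dimensional Total Variation Denoising: Linear Time for Concave Weights, Output-Sensitive Time for All Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of real arithmetic operations needed to find all critical values of the regularization parameter λ in one-dimensional total variation (TV) denoising with n samples and positive, position-dependent weights. We obtain three results. (1) Concave weights are exactly those for which merged samples never separate, whatever the signal. For every such weight sequence we construct all critical λ's, indexed by position and not sorted, in deterministic O(n) time. (2) For the same weights and any fixed ε > 0, after O(n) preprocessing one can change a sample, or find the λ at which two given neighbors merge, in O(n^ε) time. (3) For arbitrary positive weights we construct the whole solution path in O((n+K) log² n) time, where K counts the jumps that occur along the path, with repetition. We also show that K can be of order n² when the weights take only the values 1 and 1+ε and violate concavity at one position. Thus (1) does not extend to nearly concave weights.

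## 1. Introduction

### 1.1. The Weighted TV Denoising Model

Given a signal $y\in\mathbb R^n$, masses $m_k>0$, weights $w_i>0$ and a parameter $\lambda\ge0$, the weighted one-dimensional form of the Rudin–Osher–Fatemi model [17] asks for the minimizer $u(\lambda)$ of

$$\frac12\sum_{k=1}^n m_k(u_k-y_k)^2+\lambda\sum_{i=1}^{n-1}w_i|u_{i+1}-u_i|.\tag{1.1}$$

A value of λ is *critical* if a jump of $u(\lambda)$ appears or vanishes there. Put

$$x_i=\sum_{k\le i}m_k,\qquad S_i=\sum_{k\le i}m_ky_k\quad(0\le i\le n),\qquad w_0=w_n=0.$$

The weights are *concave* if the polygon through the points $(x_i,w_i)$, $0\le i\le n$, is concave. Examples are constant weights and, for unit masses, the weights $\sqrt{i(n-i)/n}$ used in change-point detection [6].

For unit masses and weights, Yip and Park [20] showed that equal neighbors stay equal as λ grows, so that there are at most $n-1$ critical values. They constructed these values one after another by *parameter marching*. The merging property is also proved in [10]. Tibshirani and Taylor [18] extended its dual form under a diagonal dominance condition, which for (1.1) with unit masses is concavity. For general weights, Bento, Furmaniak and Ray [5] showed that the path has $\Theta(n^2)$ pieces in the worst case.

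A single $u(\lambda)$ can be found in linear time [3, 8, 12]. For the whole path, Hoefling [11] marches in $O(n\log n)$ time, and this method carries over to concave weights. Liu et al. [14] obtain the same bound with unequal masses, and also give an update for an appended sample. For general weights, the published path-following methods [2, 5, 18] can spend time of order n on each step. We know of no better published bounds for either class of weights.

### 1.2. Objectives

We count arithmetic operations and comparisons on real numbers, together with the usual operations on indices. All algorithms are deterministic, and no general position is assumed.

**1.2.1. Critical λ's for Concave Weights.** Let $\tau_i$ be the least λ with $u_i(\lambda)=u_{i+1}(\lambda)$. Our main result, Theorem 3.5, computes $(\tau_1,\dots,\tau_{n-1})$ in $O(n)$ time for all concave weights. These numbers determine the whole path.

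The difficulty lies in non-constant weights. With constant weights only the extremal plateaus of the signal move [20, Proposition 3.3]. With strictly concave weights, plateaus also collide inside monotone stretches. For an increasing signal the problem already amounts to finding the lower convex hull of the points $(x_i,w_i,S_i)$, whose projections form a convex polygon. That special case is solved by the linear-time algorithm of Aggarwal, Guibas, Saxe and Shor [1]. Our theorem allows arbitrary signals.

We do not march. We find one merging event in sublinear time and use it to cut the problem into independent parts. A bottom-up phase prepares the searches and a top-down phase makes the cuts, as in Chazelle's triangulation algorithm [7]. The constants are large, and we claim no practical speed-up for this method.

**1.2.2. Changing Signals.** Changing one sample may alter every $\tau_i$. For concave weights and fixed $\varepsilon>0$, Theorem 3.6 nevertheless handles such a change in $O(n^\varepsilon)$ time. Within the same time it returns any one $\tau_i$ or $u_k(\lambda)$, for the whole signal or for any window of it.

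**1.2.3. Arbitrary Weights.** A *jump interval* of position i is a connected component of $\{\lambda\ge0:u_i(\lambda)\ne u_{i+1}(\lambda)\}$. Let K be the total number of jump intervals. Theorem 4.2 lists them in $O((n+K)\log^2n)$ time for all positive weights. This is within a factor $O(\log^2n)$ of the size of the input and output.

In §2 we collect the structural facts we need. Concave weights are treated in §3 and arbitrary weights in §4. In §5 we show what fails without concavity, and §6 lists open questions.

## 2. Dynamics of Strings

We use the taut string form of (1.1) [3, 8], generalized to cover our subproblems.

A *string problem* has a set $R\subseteq\{0,\dots,n\}$ of at least two *sites*. The least and greatest sites are its *ends*, and the others are *interior*. At each $\lambda\ge0$ every site has a *gate*. The gate of an end a is the single point $S_a+\lambda s_aw_a$, for a prescribed $s_a\in\{-1,0,1\}$. The gates of the interior sites all have one of the forms

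$$[S_i-\lambda w_i,\ S_i+\lambda w_i],\qquad(-\infty,\ S_i+\lambda w_i],\qquad[S_i-\lambda w_i,\ \infty),$$

and the problem is accordingly *two-sided*, *upper* or *lower*.

The *string* $F(\lambda)=(F_i)_{i\in R}$ minimizes the energy $\sum(F_j-F_i)^2/(x_j-x_i)$, summed over consecutive sites $i<j$, subject to each $F_i$ lying in its gate. We identify F with the polygon through the points $(x_i,F_i)$. The *bend* $\kappa_i$ at an interior site is the slope to its right minus the slope to its left. The *corners* are the ends and the sites with nonzero bend.

**Lemma 2.1.** *A polygon through all gates is the string if and only if it passes through the upper endpoint of the gate wherever $\kappa_i>0$, and through the lower endpoint wherever $\kappa_i<0$. The map $\lambda\mapsto F(\lambda)$ is continuous and has finitely many affine pieces.*

*Proof.* The energy is strictly convex in the interior values, and its derivative with respect to $F_i$ is $-2\kappa_i$. This gives the first claim.

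Choose some interior sites and, for each, a finite endpoint of its gate. The polygon through these points and the two ends is affine in λ. The values of λ for which it passes through all gates, with the appropriate weak sign of the bend at each chosen site, form a closed interval. On that interval it equals F. Finitely many such intervals cover $[0,\infty)$. ∎

A straight segment uniquely minimizes the energy between two points. This gives the *chord principle*: F is straight between two sites if and only if its chord between them passes through all intermediate gates.

The optimality conditions for (1.1) are $m_k(u_k-y_k)=z_k-z_{k-1}$, where $z_0=z_n=0$, $|z_i|\le\lambda w_i$, and $z_i=\lambda w_i\operatorname{sgn}(u_{i+1}-u_i)$ at every jump. With $z=F-S$, these are the conditions of Lemma 2.1 for the two-sided problem on $\{0,\dots,n\}$. Hence $u_k$ is the slope of that string between $k-1$ and $k$, and jumps are bends. If $c<d$ are consecutive corners with signs $s_c,s_d$, then

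$$u_k(\lambda)=\frac{S_d-S_c+\lambda(s_dw_d-s_cw_c)}{x_d-x_c},\qquad c<k\le d.\tag{2.1}$$

So the jump intervals and their signs determine the path.

### 2.1. Testing a Slope

The following test is a form of the dynamic programming recursion of [12], evaluated at one level. It holds for all weights.

Fix λ and θ, and *tilt* the gates by subtracting $\theta x_i$ from the gate of i. Let $h<j$ be consecutive sites. Start at the tilted gate of the left end, project successively onto the tilted gates up to and including that of h, and call the result p. Define q in the same way, going from the right end down to j.

**Lemma 2.2.** *Let $\theta^*$ be the slope of F between h and j. Then $\operatorname{sgn}(p-q)=\operatorname{sgn}(\theta-\theta^*)$. If $\theta=\theta^*$, then $p=q=F_h-\theta x_h$.*

*Proof.* Put $f_i=F_i-\theta x_i$. Let $p_i$ be the value reached at site i, and let $i'$ be the next site. We show by induction that $f_{i'}\ge f_i$ implies $p_i\le f_i$.

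At the left end, $p_i=f_i$. Otherwise let g be the site before i. If $f_g>f_i$, then $\kappa_i>0$, so $f_i$ is the upper endpoint of its tilted gate and $p_i\le f_i$. If $f_g\le f_i$, then $p_g\le f_g\le f_i$ by induction. Projecting $p_g$ onto an interval containing $f_i$ again gives $p_i\le f_i$.

By symmetry, $f_{i'}\le f_i$ implies $p_i\ge f_i$, and the mirror statements hold for q. Thus $\theta<\theta^*$ gives $p\le f_h<f_j\le q$, and $\theta>\theta^*$ gives the reverse inequalities. For $\theta=\theta^*$ all four numbers are equal. ∎

### 2.2. Lifetimes

From here to the end of §3 the weights are concave. The next lemma is the merging property of [10, 18, 20] for string problems.

**Lemma 2.3.** *Except at finitely many λ, we have $|dF_j/d\lambda|\le w_j$ at every site. Each $|\kappa_i(\lambda)|$ is nonincreasing.*

*Proof.* Take an open interval of λ on which F is affine and each bend has constant sign, possibly zero. There $\dot F=dF/d\lambda$ interpolates linearly its values at the corners, where $|\dot F_i|\le w_i$. Concavity gives the same bound at all sites.

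Consequently, if $h<i<j$ are any three sites and $\dot F_i=sw_i$ with $s=\pm1$, then

$$s\,\frac{d}{d\lambda}\left(\frac{F_j-F_i}{x_j-x_i}-\frac{F_i-F_h}{x_i-x_h}\right)\le\frac{w_j-w_i}{x_j-x_i}-\frac{w_i-w_h}{x_i-x_h}\le0.\tag{2.2}$$

Where $\kappa_i\ne0$, apply this to i and its neighbors with $s=\operatorname{sgn}\kappa_i$. Continuity completes the proof. ∎

The *lifetime* $\tau_i\in[0,\infty]$ of an interior site is the first zero of $\kappa_i$, or ∞ if there is none. Ends have lifetime ∞. Thus i is a corner exactly when $\lambda<\tau_i$.

In a two-sided problem $F(0)=S$, so $s_i=\operatorname{sgn}\kappa_i(0)$ can be computed from i and its two neighbors. We put $s_i=1$ if $\kappa_i(0)=0$. Then

$$F_i(\lambda)=S_i+\lambda s_iw_i\qquad(0\le\lambda\le\tau_i).\tag{2.3}$$

For (1.1) all interior lifetimes are finite, because the chord between the ends passes through all gates when λ is large.

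### 2.3. Cutting a Problem in Two

For sites $c<d$ with at least one site between them, define

$$M(c,d)=\max\{\tau_i:i\in R,\ c<i<d\}.$$

We call $(c,d)$ a *cut* if $M(c,d)$ is finite and $\tau_c,\tau_d\ge M(c,d)$. A cut of a two-sided problem defines two smaller two-sided problems. The *inner problem* has sites $R\cap[c,d]$ and end signs $s_c,s_d$. The *outer problem* is obtained by deleting the sites strictly between c and d.

For constant weights, a form of part (a) below appears in [14, Proposition 2].

**Lemma 2.4.** *Let $(c,d)$ be a cut of a two-sided problem, and let $t=M(c,d)$.*

*(a) Sites strictly between c and d keep their lifetimes in the inner problem.*

*(b) Sites outside $[c,d]$ keep their lifetimes in the outer problem.*

*(c) If $\tau'$ denotes lifetime in the outer problem, then $\tau_c=\max(t,\tau'_c)$ and $\tau_d=\max(t,\tau'_d)$.*

*Proof.* By (2.3) and Lemma 2.1, the restriction of F to $[c,d]$ solves the inner problem for $\lambda\le t$. Each of its bends has its first zero in $[0,t]$. This proves (a).

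Let $F'$ be the restriction of F to the sites of the outer problem, and let $\kappa'$ denote its bends. It passes through all gates, and $\kappa'_i=\kappa_i$ for $i\ne c,d$. For $\lambda\ge t$ the string F is straight on $[c,d]$, so the bends also agree at c and d.

Suppose c is interior. On $[0,t]$ we have $F_c=S_c+\lambda s_cw_c$. Applying (2.2) to c and its neighbors in the outer problem gives

$$s_c\kappa'_c(\lambda)\ \ge\ s_c\kappa'_c(t)=s_c\kappa_c(t)\ \ge\ 0\qquad(0\le\lambda\le t).\tag{2.4}$$

The same holds at d. By Lemma 2.1, $F'$ solves the outer problem for every λ. This proves (b).

If $\tau_c>t$, the last inequality in (2.4) is strict, so $\tau'_c=\tau_c$. If $\tau_c=t$, then $\kappa'_c(t)=0$, so $\tau'_c\le t$. The argument for d is identical, and (c) is trivial for ends. ∎

## 3. Construction of Critical λ's in Linear Time

A *link* is a pair of consecutive sites. It is a *hole* if its two sites are not consecutive integers. Every problem in this section has at most four holes. It is therefore stored in constant space, and we can pass between a site and its rank in constant time.

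For an interval I of integers in $\{0,\dots,n\}$, $\theta\in\mathbb R$ and $\lambda\ge0$, define the *range extrema*

$$U(I)=\min_{i\in I}(S_i+\lambda w_i-\theta x_i),\qquad L(I)=\max_{i\in I}(S_i-\lambda w_i-\theta x_i).$$

The notation $\tilde O(N^\alpha)$ hides a fixed power of $\log N$.

### 3.1. The Largest Lifetime in a Range

A procedure is *affine* in some real parameters if the quantities that depend on them are only added, subtracted, multiplied by parameter-free numbers, and compared. Along any run, each comparison then tests the sign of a known affine function of the parameters. The next lemma is Megiddo's parametric search [15]. We include its proof because we apply it twice in nested form.

**Lemma 3.1.** *Let $\theta^*\in(-\infty,\infty]$. Suppose an affine procedure decides in T steps whether a given real θ satisfies $\theta\ge\theta^*$. Then $\theta^*$ can be computed in $O(T^2)$ steps. If the procedure is affine in $(\theta,\lambda)$ and $\theta^*=\theta^*(\lambda)$ is finite, the resulting computation is affine in λ.*

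*Proof.* Maintain bounds $\theta_-<\theta^*\le\theta_+$, initially $-\infty$ and $+\infty$, and simulate the procedure with θ left symbolic. When a comparison depends on θ, compute the root ρ of the affine function tested, and run the procedure on ρ. If $\rho\ge\theta^*$, replace $\theta_+$ by $\min(\theta_+,\rho)$. Otherwise replace $\theta_-$ by $\max(\theta_-,\rho)$. The comparison now has a single outcome on $(\theta_-,\theta_+)$, and we follow it.

At the end, all θ in $(\theta_-,\theta_+)$ share one run and hence one answer. Some of them are below $\theta^*$, so all of them are. Therefore $\theta^*=\theta_+$. With a second parameter λ, each root ρ is an affine function of λ, which gives the last claim. ∎

**Lemma 3.2.** *Consider a string problem of any type with N links and at most four holes. Suppose an affine procedure evaluates $U(I)$ and $L(I)$ in Q steps for every integer interval $I\subseteq R$. Then any $F_h(\lambda)$ can be computed in $O((Q\log N)^2)$ steps, and any $M(c,d)$ in $O((Q\log N)^4)$ steps.*

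*Proof.* *Step 1: the numbers p and q of Lemma 2.2.* The intersection of the tilted gates of any run of consecutive sites is obtained from $O(1)$ range extrema, with the ends treated directly. By binary search, find the leftmost site i such that the tilted gates from i to h have a nonempty intersection G.

Projecting successively onto intervals that have a common point is the same as projecting onto their intersection. If i is the left end, then $G=\{p\}$. Otherwise the tilted gate preceding i lies entirely on one side of G, and p is the endpoint of G on that side. We find q in the same way. This takes $O(Q\log N)$ steps and is affine in $(\theta,\lambda)$.

*Step 2: a point of the string.* By Lemma 2.2, Step 1 decides whether θ is at least the slope $\theta^*$ of a given link. Lemma 3.1 computes $\theta^*$. One more run of Step 1, at $\theta^*$, gives F at both sites of the link. This takes $O((Q\log N)^2)$ steps and is affine in λ.

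*Step 3: the largest lifetime.* For $\lambda\ge0$, we have $\lambda\ge M(c,d)$ if and only if $F(\lambda)$ is straight on $[c,d]$. Compute $F_c$ and $F_d$ by Step 2, and let θ be the slope of their chord. By the chord principle, it remains to test whether $F_c-\theta x_c$ lies in all intermediate tilted gates, which takes $O(1)$ range extrema. For $\lambda<0$ we answer no. The whole test is affine in λ, and Lemma 3.1 applies again. ∎

### 3.2. Range Extrema After Linear Preprocessing

Lemma 3.2 obtains lifetimes from range extrema. Conversely, a few lifetimes suffice to answer range extrema on a larger scale. Fix an integer $D\ge243$ and put $\gamma=\log_D3\le1/5$.

**Lemma 3.3.** *After $O(n)$ preprocessing, $U(I)$ and $L(I)$ can be evaluated for any interval I of at most N integers in $\tilde O(N^\gamma)$ steps, by a procedure affine in $(\theta,\lambda)$.*

*Proof.* A *block* of level ℓ is a set $\{jD^\ell,\dots,(j+1)D^\ell-1\}$ contained in $\{0,\dots,n\}$. A block of positive level is the union of D *children* of the next lower level. An interval of at most N integers is a disjoint union of $O(\log N)$ blocks. So it suffices to handle a block B in $O(|B|^\gamma)$ steps. We describe U. For L one uses lower problems with end signs −1.

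*Step 1: the stored data.* For a block B of positive level, consider the upper problem on B with both end signs +1. In each child choose a site of greatest lifetime in this problem, called its *representative*. In the first and last child choose the ends of B. Store the D representatives and their lifetimes.

*Step 2: a query visits at most three children.* Let F be the string of this upper problem at λ, and put

$$f_i=F_i-\theta x_i,\qquad g_i=S_i+\lambda w_i-\theta x_i.$$

By Lemma 2.1, f is convex and $f\le g$, with equality at the corners. Call a representative *live* if its lifetime exceeds λ. A child contains a corner exactly when its representative is live.

Let r be a live representative with least $g_r$. Let $r^-$ and $r^+$ be the nearest live representatives on its left and right. If one of them does not exist, then r is the corresponding end of B, and we use r in its place.

These three sites are corners, so $f_{r^-},f_{r^+}\ge f_r$. By convexity, f attains its minimum over B within $[r^-,r^+]$, and hence at a corner i in that range. For every $j\in B$,

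$$g_i=f_i\le f_j\le g_j.$$

Thus i attains $U(B)$. Being a corner in $[r^-,r^+]$, it lies in the child of $r^-$, of r, or of $r^+$.

We find these children with $O(D)$ affine comparisons, recurse in them, and return the least answer. Since D is fixed, the cost at level ℓ is $O(3^\ell)=O(|B|^\gamma)$.

*Step 3: preprocessing.* Treat the levels in increasing order. When we reach a block B of size N, every subinterval of B is a union of $O(\log N)$ finished blocks. Lemma 3.2 therefore applies to the upper problem on B with $Q=\tilde O(N^\gamma)$.

For a child other than the first and last, one evaluation of M gives its greatest lifetime. A binary search with $O(\log N)$ further evaluations locates a site attaining it. So B costs $\tilde O(N^{4\gamma})=O(N^{9/10})$ steps. The total is at most a constant times

$$\sum_{\ell\ge1}\frac{n+1}{D^\ell}\,D^{9\ell/10}=O(n).\qquad∎$$

Now take any problem with N links and at most four holes. Its integer intervals contain at most $N+1$ sites. By Lemmas 3.2 and 3.3, each value $M(c,d)$ costs $\tilde O(N^{4\gamma})$ steps. This bound depends only on the size of the subproblem, and not on n.

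### 3.3. Balanced Cuts

**Lemma 3.4.** *Consider a two-sided problem with N links, at most four holes and finite interior lifetimes. Mark either all links or all holes, and suppose $W\ge4$ links are marked. After the preprocessing of Lemma 3.3, one can find in $O(N^{9/10})$ steps a cut enclosing more than $W/4$ and at most $W/2$ marked links.*

*Proof.* We search the Cartesian tree [19] of the lifetimes without building it. Its root is the pair of ends, and its leaves are the links. A node $(c,d)$ that is not a link has children $(c,i)$ and $(i,d)$, where i is the leftmost site of greatest lifetime strictly between c and d. By induction from the root, every node that is not a leaf is a cut.

The lowest common ancestor $(c,d)$ of two distinct links can be found as follows. Its dividing site i is the leftmost site of greatest lifetime among those separating the two links. Then c is the nearest site left of i with $\tau_c\ge\tau_i$, and d is the nearest site right of i with $\tau_d>\tau_i$. Each of $i,c,d$ is located by binary search with $O(\log N)$ evaluations of M.

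Call a node *heavy* if it encloses more than $W/2$ marked links. Every heavy node encloses the $\lceil W/2\rceil$-th marked link e. So the heavy nodes form a path starting at the root. The lowest one, H, is the lowest common ancestor of e and some link $e'\ne e$.

As $e'$ moves away from e in either direction, this ancestor can only move upward. On each side of e, use binary search to find the nearest $e'$ whose common ancestor with e is heavy, if there is one. The lower of the nodes found is H.

Neither child of H is heavy, and one of them encloses more than $W/4\ge1$ marked links. That child is not a leaf, so it is the required cut. We used $O(\log^2N)$ evaluations of M, at total cost $\tilde O(N^{4/5})$. ∎

To keep the number of holes bounded we balance sizes and holes in turn, a device familiar from planar graph decompositions [13].

**Theorem 3.5.** *For any signal, any positive masses and any positive concave weights, the vector $(\tau_1,\dots,\tau_{n-1})$ for (1.1) can be computed in $O(n)$ time.*

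*Proof.* Compute the $x_i$ and $S_i$, and apply Lemma 3.3 with $D=243$. We then solve recursively two-sided problems with finite interior lifetimes and at most three holes, starting from the problem on $\{0,\dots,n\}$. Let $\nu=N-1$ be the number of interior sites of the current problem.

If $\nu<15$, Lemma 3.2 gives all lifetimes in constant time.

Otherwise apply Lemma 3.4 with all links marked. The inner problem has at most three holes, and the outer problem has at most four. If the outer problem has four, apply Lemma 3.4 to it with the holes marked. This second cut encloses exactly two holes, so its inner problem has two holes and its outer problem has three.

By Lemma 2.4, all resulting problems have finite interior lifetimes. Solve them recursively. Then undo the cuts in reverse order, correcting two lifetimes per cut by Lemma 2.4(c).

Each cut partitions the interior sites into two nonempty sets. After the first cut, each set has fewer than $3(\nu+1)/4\le4\nu/5$ elements. The work outside the recursive calls is $O(\nu^{9/10})$, and we charge $O(\nu^{-1/10})$ of it to each interior site. Along the problems in which a given site is interior, ν decreases geometrically, so the charges to that site sum to $O(1)$. There are at most $n-1$ base cases. The total time is $O(n)$. ∎

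### 3.4. Changing the Signal

By the *window* $(a,b]$ we mean model (1.1) on the samples $a+1,\dots,b$, with the weights $w_{a+1},\dots,w_{b-1}$.

**Theorem 3.6.** *Fix $\varepsilon>0$, positive masses and positive concave weights. After $O(n)$ preprocessing, each of the following takes $O(n^\varepsilon)$ time in the worst case:*

*(a) replacing one sample $y_k$;*

*(b) returning one value $\tau_i$, or one value $u_k(\lambda)$, for a given window.*

*The implied constants depend only on ε.*

*Proof.* Choose D so large that $4\gamma<\varepsilon$, and apply Lemma 3.3. Then store the numbers $m_ky_k$ in a balanced tree of partial sums. Changing a sample in this tree, or reading an $S_i$ from it, costs $O(\log n)$.

The window $(a,b]$ is the two-sided problem on $\{a,\dots,b\}$ with end signs 0. So (b) follows from Lemmas 3.2 and 3.3.

Replacing $y_k$ adds one constant to all $S_i$ with $i\ge k$. Adding a constant to S throughout a block changes none of its lifetimes. Hence only blocks containing both $k-1$ and $k$ need new data, and there is at most one per level. Rebuilding them from the bottom up costs $\tilde O(n^{4\gamma})$. ∎

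## 4. Parameter Marching for Arbitrary Weights

We now drop concavity and consider the two-sided problem on $\{0,\dots,n\}$. Jumps can reappear, so we march in λ and schedule the failures of the optimality conditions, as in a kinetic data structure [4]. We use one published result.

**Line queries** [9, 16]. *The intersection of N closed half-spaces in $\mathbb R^3$ can be preprocessed in $O(N\log N)$ time so that its intersection with any given line is found in $O(\log N)$ time. A query uses sign tests of polynomials of bounded degree in the coordinates of the line.*

Build a balanced binary tree on the interior sites. For the interval I of each node, preprocess

$$\Pi_I=\{(z,\theta,\lambda):|z+\theta x_i-S_i|\le\lambda w_i\text{ for all }i\in I\}.$$

This takes $O(n\log^2n)$ time. Every interval of interior sites is a disjoint union of $O(\log n)$ node intervals.

**Lemma 4.1.** *Each of the following takes $O(\log^2n)$ time.*

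*(a) Given sites $c<d$ and signs $s_c,s_d$, find the closed interval of λ for which the chord from $(x_c,S_c+\lambda s_cw_c)$ to $(x_d,S_d+\lambda s_dw_d)$ passes through all intermediate gates.*

*(b) Given $\lambda>0$ and a corner $c<n$ of $F(\lambda)$ with its sign, find the next corner and its sign.*

*Proof.* (a) The intercept z and slope θ of the chord are affine in λ, so $(z,\theta,\lambda)$ runs along a line. Intersect this line with $O(\log n)$ of the sets $\Pi_I$.

(b) We accelerate the usual taut string step [3, 8]. For $j>c$, let $[\alpha_j,\beta_j]$ be the set of slopes of lines through $(x_c,F_c)$ that meet gate j. Let e be the first site for which $\bigcap_{c<j\le e}[\alpha_j,\beta_j]$ is empty, and let $[\alpha,\beta]$ be the intersection over $c<j<e$. We claim:

- If e does not exist, the next corner is n.
- If $\alpha_e>\beta$, the next corner is the last $j<e$ with $\beta_j=\beta$, and its bend is positive.
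- If $\beta_e<\alpha$, the next corner is the last $j<e$ with $\alpha_j=\alpha$, and its bend is negative.

Let d be the next corner and $\theta^*$ the slope of F on $[c,d]$. Then $\theta^*\in[\alpha_j,\beta_j]$ for $c<j\le d$. If $d=n$, then e does not exist.

Suppose $\kappa_d>0$, so that $\beta_d=\theta^*$. Let $d'$ be the first later corner that has negative bend or equals n. The string is convex on $[c,d']$, so on $(d,d']$ it lies strictly above the extension of its first segment. Therefore $\beta_j>\theta^*$ for $d<j\le d'$, and $\alpha_{d'}>\theta^*$. It follows that $d<e\le d'$, that $\beta=\theta^*<\alpha_e$, and that d is the last $j<e$ with $\beta_j=\beta$. The case $\kappa_d<0$ is symmetric, and the claim follows.

At the given λ, the lines through $(x_c,F_c)$ form a line in $(z,\theta,\lambda)$-space. One query therefore gives $\bigcap_{j\in I}[\alpha_j,\beta_j]$ for a node interval I. Gate n is treated directly. We find e by scanning $O(\log n)$ node intervals and descending into one of them. We then find the last site attaining β or α in the same way. ∎

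We also apply (b) at $\lambda+\eta$ for all sufficiently small $\eta>0$ at once. Each test is the sign of a polynomial of bounded degree in η, and is decided in constant time by its lowest nonzero coefficient. By Lemma 2.1, the corners are the same for all such η.

**Theorem 4.2.** *For any signal and any positive masses and weights, the K jump intervals of (1.1), with their signs, can be computed in $O((n+K)\log^2n)$ time. Their endpoints are produced in increasing order.*

*Proof.* Find the corners just after $\lambda=0$ by repeated use of Lemma 4.1(b).

Suppose we hold the list of corners and signs valid just after $\lambda_0$. Let $G(\lambda)$ be the polygon through the corresponding gate endpoints. We keep two kinds of times in a priority queue:

- for each listed interior corner, the time after $\lambda_0$ at which its bend in G vanishes;
- for each pair of consecutive corners, the *expiry time* of their chord, that is, the right endpoint of the interval in Lemma 4.1(a).

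These times exceed $\lambda_0$ and may be infinite. Let $\lambda_1$ be the least. By Lemma 2.1, $F=G$ between $\lambda_0$ and $\lambda_1$, with no change of corners in between. If $\lambda_1=\infty$, we stop.

Otherwise extract all entries equal to $\lambda_1$, and remove the corners whose bends vanish there. Each removal ends a jump interval. By continuity, the remaining corners stay corners just after $\lambda_1$, with the same signs. Consider two consecutive remaining corners $c<d$.

*Case (i). No corner was removed between them, and their chord has not expired.* By the chord principle, F stays straight on $[c,d]$ for a while. No work is needed.

*Case (ii). A corner was removed between them, or their chord has expired.* Such pairs are identified from the extracted entries. Apply Lemma 4.1(b) just after $\lambda_1$, starting at c, until d is reached. Since $F(\lambda_1)$ is straight on $[c,d]$, every corner found strictly between c and d begins a new jump interval. If no corner was removed, the chord has expired, and at least one new corner is found.

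Finally, update the queue entries adjacent to the changes. Each removed or new corner accounts for $O(1)$ queue operations and $O(1)$ uses of Lemma 4.1. There are at most $2K$ such changes in total. ∎

## 5. The Role of Concavity

We first record the elementary converse of Lemma 2.3.

**Proposition 5.1.** *If the weights are not concave, there is a signal in which two equal neighbors separate as λ increases.*

*Proof.* Choose i such that $(x_i,w_i)$ lies strictly below the chord of its two neighbors. Take y strictly increasing, except that $y_i=y_{i+1}$. For small $\lambda>0$, the sites $i\pm1$ are ends or have positive bend, so $F_{i\pm1}=S_{i\pm1}+\lambda w_{i\pm1}$. Their chord passes above gate i. Hence $\kappa_i(\lambda)\ne0$. ∎

The quadratic example of [5] uses weights growing like $i^2$. We show that one arbitrarily small violation of concavity can already make K quadratic.

**Proposition 5.2.** *Let $0<\varepsilon\le1$, $r\ge3$ and $n=3r+1$. Take unit masses, $w_i=1$ for $1\le i\le r$, and $w_i=1+\varepsilon$ for $r<i<n$. Then some signal has $K\ge r(r-2)$.*

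*Proof.* We specify S up to an additive constant, which does not affect $y_k=S_k-S_{k-1}$. Put $\delta=\varepsilon/(20r^2)$, $S_0=S_n=4r$, and $S_i=\delta i^2$ for $1\le i\le r$. For $1\le l\le2r$, put $S_{r+l}=-\varepsilon l$ if l is odd and $S_{r+l}=(2+\varepsilon)l$ if l is even. Then $y_k=\delta(2k-1)$ for $2\le k\le r$.

Let $\lambda=j-\frac12$ with $1\le j\le2r$, and translate all gates by $-\lambda$. The gate of $r+l$ becomes

$$[-\varepsilon l-(2+\varepsilon)\lambda,\ \varepsilon(\lambda-l)]\quad(l\text{ odd}),\qquad[(2+\varepsilon)(l-\lambda),\ (2+\varepsilon)l+\varepsilon\lambda]\quad(l\text{ even}).$$

For $l<j$ it contains $[-\varepsilon/2,\varepsilon/2]$. For $l=j$ it lies below 0 if j is odd, and above 1 if j is even.

We apply Lemma 2.2 to the link $(k-1,k)$, where $2\le k\le r$, with $0\le\theta\le2\delta r$. For $1\le i\le r$, the tilted gate has upper endpoint $\varphi_i=\delta i^2-\theta i\in[-\frac1{10},\frac1{20}]$, and its lower endpoint is below $-\frac12$. Hence $p=\min_{1\le i<k}\varphi_i$.

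*Case (i). j is even.* Take $\theta=y_k$. Then $\varphi$ is smallest at $k-1$ and $k$, with common value $-\delta k(k-1)<0$. Tilting lowers each interior gate by at most $3\varepsilon/10$. So the value coming from the right is positive at $r+j$ and stays positive through site $r+1$. Thus $q=\varphi_k=p$, and $u_k=y_k$. All positions $2,\dots,r-1$ carry jumps.

*Case (ii). j is odd.* Take $\theta=0$. The value coming from the right is negative at $r+j$ and stays negative. Thus $q<0<p$, and $u_k<0<y_k$ for $2\le k\le r$. Let $2\le i\le r-1$, so that $w_{i-1}=w_i=w_{i+1}$. By Lemma 2.1, a positive bend at i would give $u_i\ge y_i$, and a negative bend would give $u_{i+1}\ge y_{i+1}$. So none of these positions carries a jump.

As j runs from 1 to $2r$, each of the $r-2$ positions passes through at least r jump intervals. ∎

## 6. Future Directions

**6.1. Optimal Marching.** We do not know whether the bound of Theorem 4.2 can be lowered to $O(n\log n+K)$ when the jump intervals may be reported in any order.

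**6.2. Simpler Constructions.** The constants in §3 come from nested parametric search and from the large number of children per block. It would be useful to have a linear-time method for concave weights with small constants, and to know whether $n^\varepsilon$ in Theorem 3.6 can be replaced by a power of $\log n$.
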